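# Many Binary Responses Determine a Label Permutation Only up to $p-1$ Transpositions

Claude

*Autonomous unpublished manuscript*

## Abstract

In regression with label permutation, additional responses are known to make the permutation easier to recover. We ask what unlimited responses can achieve in a generalized linear model with unknown coefficients. For Gaussian and Poisson responses, a positive information gap is enough. For binary responses it is not, and we determine exactly what is lost. Consider a continuous random design with $n$ rows and $p=O(n^a)$ columns, $a<1/2$, and bounded natural parameters. Two labelings can generate the same distribution of data if and only if they differ by at most $p-1$ transpositions. In particular, the order of any $p$ labels can be hidden completely, even when the coefficient vectors are drawn from a known analytic density. Conversely, one estimator comes within $p-1$ transpositions of the truth without any separation condition. The maximum likelihood estimator does much worse. On a simple instance where exact recovery is possible, it mislabels a constant fraction of the rows no matter how many further responses are collected. The characterization extends to missing observations.

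## 1 Introduction

When predictors and responses are stored in different files, the link between their rows may be lost. Restoring it is the broken sample problem of DeGroot et al. (1971), which arises in record linkage and de-anonymization. Fang and Li (2022) formulated it for the generalized linear model (GLM) with multivariate responses. One observes a design $X\in\mathbb R^{n\times p}$ and
$$Y=\Pi^\sharp Y^\sharp ,$$
where $\Pi^\sharp$ is an unknown permutation matrix. The entries of $Y^\sharp\in\mathbb R^{n\times m}$ are independent and follow an exponential family with natural parameters $XB^\sharp$.

When $B^\sharp$ is known, their theory gives exact recovery for any fixed separation between rows, once $m$ is large. When $B^\sharp$ is unknown, their Theorems 4.1 and 4.3 require an information gap to dominate a term caused by the error in estimating $B^\sharp$. Both quantities are proportional to $m$, so if this requirement fails, more responses do not repair it. This leads to our question.

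*If the information gap per response is positive, do sufficiently many responses recover the labels? If not, how much can they recover?*

**Related work.** For linear models with one response, see Unnikrishnan et al. (2018), Pananjady et al. (2018) and the sharp thresholds of Lufkin et al. (2024). Multiple responses are treated by Slawski et al. (2020) and Zhang et al. (2022), and the related Procrustes problem by Niu et al. (2026). Wang et al. (2020) study permutation recovery in the GLM with one response and known coefficients. Abid et al. (2017) show that least squares is inconsistent for the coefficients as $n\to\infty$. We consider the opposite limit, in which the permutation is the target and each new response brings $p$ new nuisance parameters.

This is an incidental parameter problem (Neyman and Scott, 1948), and we follow Kiefer and Wolfowitz (1956) in studying it through mixtures. The closest ideas come from binary panel data. Chamberlain (2010) used convexity to prove that a common slope can be unidentified. Bonhomme (2012) developed moment conditions that are free of fixed effects. Dano et al. (2025) identify logit slopes through differencing vectors with entries in $\{-1,0,1\}$. Dhaene and Weidner (2023) and Beyhum et al. (2026) develop bias corrections of high order, the latter with exponentially small bias for average effects. These works concern Euclidean parameters. We know of no earlier description of the permutations that incidental parameters can hide.

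**Contributions.** Our main result, Theorem 3.1, gives this description for every exponential family with finite support. The impossibility half holds for almost every design with $p<n$. The converse covers the whole range $p=O(n^a)$, $a<1/2$, considered by Fang and Li. We also show that exact recovery remains possible at separations $\delta$ as small as $\exp(-n^c)$, where their conditions need an inverse power of $n$. Up to powers of $n$, the number of responses needed is then $\delta^{-4}$. Finally, Theorem 3.5 shows that their separation requirement cannot be dropped for the maximum likelihood estimator. Table 1 summarizes the answer to our question.

| | Gaussian, Poisson | Bernoulli, binomial |
|---|---|---|
| $B^\sharp$ known | exactly (Fang and Li, 2022) | exactly (Fang and Li, 2022) |
| $B^\sharp$ unknown | exactly (Proposition 4.1) | up to $p-1$ transpositions (Theorems 3.1, 3.2, 3.4) |

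*Table 1: How well $\Pi^\sharp$ can be recovered as $m\to\infty$, in the worst case with a positive information gap per response.*

**Outline.** Section 2 gives an example and the model. Section 3 treats responses with finitely many values, and Section 4 treats Gaussian and count responses. Section 5 allows missing observations and Section 6 concludes. Proofs are in the appendices.

## 2 Permutation Problem

### 2.1 Toy example

Take logistic responses with $x_1=(1,0)$, $x_2=(0,1)$ and $x_3=(1,2)$. Draw each coefficient vector independently as in Table 2.

| $b$ | probability | $P(y_1=1)$ | $P(y_2=1)$ | $P(y_3=1)$ |
|---|---|---|---|---|
| $(\log3,0)$ | 4/13 | 3/4 | 1/2 | 3/4 |
| $(-\log3,0)$ | 4/13 | 1/4 | 1/2 | 1/4 |
| $(0,\log3)$ | 5/26 | 1/2 | 3/4 | 9/10 |
| $(0,-\log3)$ | 5/26 | 1/2 | 1/4 | 1/10 |

*Table 2: A coefficient distribution that hides one transposition.*

The natural parameters satisfy $\lambda_3=\lambda_1+2\lambda_2$ and $\lambda_1\ne\lambda_2$. The model with labels 1 and 2 exchanged requires $\lambda_3=2\lambda_1+\lambda_2$, so it is wrong for every column. Its information gap therefore grows linearly in $m$.

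However, each of the outcomes $(1,0,0)$, $(0,1,0)$, $(1,0,1)$, $(0,1,1)$ has probability exactly $1/8$. Exchanging the first two rows thus leaves the law of $Y$ unchanged, for every $m$.

### 2.2 Model

Let $\nu$ be a measure on $\mathbb R$ whose support $\mathcal A$ has at least two points, and let $\psi(\lambda)=\log\int e^{y\lambda}d\nu(y)$ be finite on $\mathbb R$. For a vector $\lambda$, let $P_\lambda$ be the law of independent variables with $\nu$-densities $e^{y_i\lambda_i-\psi(\lambda_i)}$. The columns of $Y$ are independent, and column $l$ has law $P_{\Pi^\sharp Xb_l^\sharp}$. Fix $K>0$. The columns of $B^\sharp$ are arbitrary elements of
$$\Theta=\{b\in\mathbb R^p:\|Xb\|_\infty\le K\}.$$

The **information gap** of Fang and Li can be written as
$$\Delta(\Pi)=\sum_{l=1}^m\inf_{b\in\mathbb R^p}\mathrm{KL}\big(P_{\Pi^\sharp Xb_l^\sharp}\,\|\,P_{\Pi Xb}\big).$$
We define the gap per response and the **separation** by
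$$\gamma(B^\sharp)=\min_{\Pi\ne\Pi^\sharp}\frac{\Delta(\Pi)}m,\qquad \delta(B^\sharp)^2=\min_{i\ne j}\frac1m\sum_{l=1}^m\big((x_i-x_j)^Tb_l^\sharp\big)^2 .$$
Neither depends on $\Pi^\sharp$.

If the coefficient vectors are drawn independently from a distribution $G$, the columns of $Y$ are i.i.d. with law $P_{\Pi^\sharp,G}$, where $P_{\Pi,G}=\int P_{\Pi Xb}\,dG(b)$. We call $\Pi$ and $\Pi'$ **confusable** if
$$P_{\Pi,G}=P_{\Pi',G'}$$
for some distributions $G,G'$ on $\Theta$ that are not both the point mass at zero.

**Notation.** Row $i$ of $\Pi X$ is $x_{\Pi(i)}^T$, and $d(\Pi,\Pi')$ is the Hamming distance. We write $\tau(\Pi,\Pi')$ for the least number of transpositions turning $\Pi$ into $\Pi'$. It equals $n$ minus the number of cycles of $\Pi^{-1}\Pi'$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Positive constants $C,c$ may change from line to line. Unless stated otherwise, they depend only on $\nu$, $K$ and the constants in the assumptions.

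## 3 Recovery Analysis when the Response Takes Finitely Many Values

We use three assumptions.

- *F0* The support $\mathcal A$ is finite.
- *F1* The entries of $X$ are independent. Their densities and second moments are bounded by a constant $M$.
- *F2* $p=O(n^a)$ for a constant $a<1/2$.

**Theorem 3.1.** *Under F0–F2, the following holds with probability tending to one over $X$. Two permutations $\Pi,\Pi'$ are confusable if and only if*
$$\tau(\Pi,\Pi')\le p-1 .$$
*When they are confusable, one can take $G=G'$, with a positive real-analytic density on $\Theta$.*

The number $p-1$ has a simple origin. A nonzero $b$ can satisfy $p-1$ independent ties $x_i^Tb=x_j^Tb$, and generically no more. Such $b$ form a null set, so one might expect them to be irrelevant when the coefficients have a density. The theorem shows that a density can hide exactly as much as these degenerate vectors do.

### 3.1 Scenario 1: at most $p-1$ transpositions

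**Theorem 3.2.** *Assume F0 and $p<n$. The following holds for Lebesgue-almost every $X$. Partition $[n]$ into at least $n-p+1$ blocks, and let $H$ be the group of permutations preserving each block.*

*(i) There is a distribution $G$ with a positive real-analytic density on $\Theta$ such that $P_{\Pi,G}$ is the same for all $\Pi\in H$.*

*(ii) There is $\gamma_0>0$, depending on $X$ but not on $m$, such that*
$$\liminf_{m\to\infty}\ \inf_{\hat\Pi}\ \sup_{\Pi^\sharp\in H}\ \sup_{B^\sharp\in\Theta^m:\ \gamma(B^\sharp)\ge\gamma_0}P(\hat\Pi\ne\Pi^\sharp)\ \ge\ 1-\frac1{|H|}.$$

One block of size $p$ makes all $p!$ orders of $p$ prescribed labels indistinguishable. When $n\ge2(p-1)$, one can instead hide $p-1$ disjoint swaps simultaneously. Knowing $G$ does not help.

For a single swap, the exceptional designs can be described exactly. The condition is a counterpart of the differencing condition of Dano et al. (2025).

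**Proposition 3.3.** *Let the responses be Bernoulli, let $X$ have rank $p$, and let $x_i\neq x_j$. Some $G$ with a positive density on $\Theta$ makes $P_{\mathbf I,G}$ invariant under the swap of $i$ and $j$ if and only if no sum $\sum_{k\ne i,j}\epsilon_kx_k$ with $\epsilon_k\in\{-1,0,1\}$ is a nonzero multiple of $x_i-x_j$.*

### 3.2 Scenario 2: at least $p$ transpositions

Part (i) of the next theorem excludes all permutations at distance $p$ or more, for deterministic coefficients. Parts (ii) and (iii) give the cost of excluding the remaining ones.

**Theorem 3.4.** *Under F0–F2, there are constants $C,c>0$ such that the following hold with probability tending to one over $X$. Throughout, $\Pi^\sharp$ is arbitrary and $B^\sharp\in\Theta^m$.*

*(i) There is an estimator such that, whenever $\|XB^\sharp\|_F^2\ge n^{Cp}\sqrt m$,*
$$P\big(\tau(\hat\Pi,\Pi^\sharp)\le p-1\big)\ge1-e^{-n}.$$

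*(ii) For each $\delta\in[\exp(-n^c),1]$ there is an estimator with $P(\hat\Pi\ne\Pi^\sharp)\le e^{-n}$ whenever $\delta(B^\sharp)\ge\delta$ and $m\ge n^C\delta^{-4}$.*

*(iii) If $p\ge2$ and $1\le m\le n^{-C}\delta^{-4}$, every estimator has $P(\hat\Pi\ne\Pi^\sharp)\ge1/4$ for some $\Pi^\sharp$ and some $B^\sharp$ with $\delta(B^\sharp)\ge\delta$.*

The condition in (i) holds for large $m$ whenever the average signal $\|XB^\sharp\|_F^2/m$ stays away from zero. For comparison with (ii) and (iii), order $\delta^{-2}\log n$ responses suffice when $B^\sharp$ is known (Fang and Li, 2022, Theorem 3.1).

The radius in (i) cannot be lowered. Let $H$ permute one block of size $p$. For any $\hat\Pi$, transpositions inside the block can merge all cycles of $\hat\Pi^{-1}$ that meet it. Hence some $\Pi\in H$ has $\tau(\hat\Pi,\Pi)\ge p-1$. Under the distribution $G$ of Theorem 3.2, with $\Pi^\sharp$ uniform on $H$, this $\Pi$ is the truth with probability $1/p!$, whatever the value of $m$.

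### 3.3 On the maximum likelihood estimator

The estimator analyzed by Fang and Li maximizes
$$\sup_B\ \sum_{i,l}\big\{Y[i,l]\,x_{\Pi(i)}^Tb_l-\psi(x_{\Pi(i)}^Tb_l)\big\}\tag{1}$$
over $\Pi$. It is far from attaining the radius $p-1$.

**Theorem 3.5.** *Fix $p\ge2$. Let the responses be Bernoulli, let the entries of $X$ be i.i.d. uniform on $[-1,1]$, and let every column of $B^\sharp$ be $e_1=(1,0,\dots,0)^T$. There is $\varepsilon=\varepsilon(p)>0$ such that the following holds with probability tending to one over $X$. For every $m\ge n^8$, with probability at least $1-e^{-n}$, every maximizer of (1) satisfies $d(\hat\Pi,\Pi^\sharp)>\varepsilon n$.*

In this instance $\delta(B^\sharp)\ge n^{-3}$ with probability tending to one. So Theorem 3.4(ii), with $K=1$, recovers every label from polynomially many responses.

### 3.4 Remarks

The obstruction in Theorem 3.2 is exact, but for large $n$ it occurs only at very small separations. By Theorem 3.4(ii), a distribution that hides a swap has separation at most $\exp(-n^c)$. The failure of maximum likelihood occurs already at polynomial separation.

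The main difficulty in Theorem 3.1 is the boundary $\tau=p$. There we can only guarantee that the two regression subspaces are $n^{-O(p)}$ apart. A test must have bias below this level, uniformly over $\Theta$, and the bias must vanish quadratically at $b=0$. We therefore use a bias correction whose order grows with $p$. The resulting estimators compare all pairs of permutations, and we make no claim of computational efficiency.

## 4 Recovery Analysis for Gaussian and Count Responses

For comparison, we record that nothing is hidden in the usual families with infinite support. This is a consequence of the classical identifiability of their mixtures (Teicher, 1961).

**Proposition 4.1.** *Suppose that $\mathcal A$ has a finite accumulation point or contains an infinite arithmetic progression. For every $X$ and $\gamma_0>0$, there is an estimator with $P(\hat\Pi\ne\Pi^\sharp)\to0$ as $m\to\infty$, uniformly over $\Pi^\sharp$ and over $B^\sharp\in\Theta^m$ with $\gamma(B^\sharp)\ge\gamma_0$.*

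## 5 Extension to Missing Observation Case

Suppose that we observe only $E$ and the entrywise product $E\circ Y$. The mask $E$ has i.i.d. Bernoulli$(q)$ entries and is independent of $Y$.

**Theorem 5.1.** *Theorem 3.2 holds for every $q\in(0,1]$. Theorems 3.1 and 3.4 hold if F2 is replaced by the conditions $qn\ge n^{c_0}$ and $p=O((qn)^a)$, for constants $c_0>0$ and $a<1/2$.*

Missing entries therefore do not change the radius $p-1$.

## 6 Conclusion

With unknown coefficients, the information gap does not decide whether binary responses can be relabeled. Unlimited responses determine the permutation up to exactly $p-1$ transpositions, and maximum likelihood does not attain this limit. We have not settled the converse for $p\ge\sqrt n$, for unbounded natural parameters, or for designs with an intercept. The optimal powers of $n$ in Theorem 3.4 and the existence of an efficient estimator also remain open.

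## Appendix A Proof of the Impossibility Results: Theorem 3.2 and Proposition 3.3

We use the fact that exponentials of distinct linear forms are linearly independent on every nonempty open set. We also use a standard exponential tilting argument (cf. Csiszár, 1975).

**Lemma A.1.** *Let $X$ have rank $p$, and let $\mathcal F$ be a finite-dimensional space of real-analytic functions on $\mathbb R^p$. Suppose that every nonzero $\phi\in\mathcal F$ takes a positive value on $\Theta$. Then some positive real-analytic density $g$ on $\Theta$ satisfies $\int_\Theta\phi g=0$ for all $\phi\in\mathcal F$.*

*Proof.* The set $\Theta$ is a compact convex body. By compactness of the unit sphere of $\mathcal F$, we have $\int_\Theta e^\phi\ge\int_\Theta\phi_+\ge c_{\mathcal F}\|\phi\|$ for some $c_{\mathcal F}>0$. Hence $\phi\mapsto\int_\Theta e^\phi$ has a minimizer $\phi_0$. The first-order condition shows that $g\propto e^{\phi_0}$ works. ∎

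### A.1 Generic designs

Let $W\subset\mathbb R^n$ consist of the vectors that sum to zero on each block, and let $Q$ be the orthogonal projection onto $W$. Then $\dim W\le p-1$. Let $\mathcal O=(I-Q)\mathcal A^n$ be the finite set of possible vectors of block means.

For almost every $X$, the rank is $p$ and $X^T$ is injective on each of the finitely many spaces $W+\mathbb R(o-o')$, $o,o'\in\mathcal O$. This is because their dimensions are at most $p$. Injectivity has two consequences.

1. The map $QX$ is onto $W$. Fix a linear map $L:W\to\mathbb R^p$ with $QXLt=t$.
2. The linear forms $u\mapsto o^TXu$, $o\in\mathcal O$, are distinct on $U=\ker QX$. Indeed $U^\perp=X^TW$, and for $o\neq o'$ the relation $X^T(o-o')\in X^TW$ would contradict injectivity.

### A.2 Proof of Theorem 3.2(i)

Let $T:\mathcal A^n\to\mathbb R$ be nonzero and satisfy
$$\sum_{h\in H}T(hy)=0\quad\text{for all }y.\tag{2}$$
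We claim that $\mathbb E_{Xb}T>0$ for some $b\in\Theta$.

Put $w(y)=\prod_i\nu(\{y_i\})$. Then $\mathbb E_{Xb}T$ has the sign of $F(b)=\sum_yT(y)w(y)e^{y^TXb}$. For $u\in U$ and $t\in W$,
$$F(u+Lt)=\sum_{o\in\mathcal O}e^{o^TX(u+Lt)}g_o(t),\qquad g_o(t)=\sum_{y:(I-Q)y=o}T(y)w(y)e^{y^Tt}.$$
Distinct vectors with the same block means define distinct linear forms on $W$, so some $g_o$ is nonzero. Both $w$ and the range of summation are $H$-invariant. Thus (2) gives $\sum_hg_o(ht)=0$.

Let $j$ be the lowest degree occurring in the Taylor series of any $g_o$, and let $g_{o,j}$ be the homogeneous part of degree $j$. Choose $t_0$ such that the numbers $g_{o,j}(t_0)$ are not all zero. By the second consequence above, there is $u\in U$ in the interior of $\Theta$ for which
$$R(t)=\sum_oe^{o^TXu}g_{o,j}(t)$$
is nonzero at $t_0$. Since $\sum_hR(ht_0)=0$, some $t=ht_0$ has $R(t)>0$. Then
$$F(u+\epsilon Lt)=\epsilon^jR(t)+O(\epsilon^{j+1})>0$$
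for small $\epsilon>0$. This proves the claim.

Apply Lemma A.1 to the functions $b\mapsto\mathbb E_{Xb}T$ with $T$ satisfying (2). Under the resulting $P_{\mathbf I,G}$, every such $T$ has mean zero. Taking $T=\mathbf 1_{\{y\}}-\mathbf 1_{\{hy\}}$ shows that $P_{\mathbf I,G}$ is $H$-invariant. ∎

### A.3 Proof of Theorem 3.2(ii)

For $\Pi\ne\mathbf I$ and $p<n$, some $p$-dimensional coordinate subspace is not $\Pi$-invariant. So some minor of order $p+1$ of $[X,\Pi X]$ is a nonzero polynomial in $X$. For almost every $X$, the column spaces of $X$ and $\Pi X$ therefore differ for all $\Pi\neq\mathbf I$.

The function $\chi_\Pi(b)=\inf_{b'}\mathrm{KL}(P_{Xb}\|P_{\Pi Xb'})$ is bounded on $\Theta$. It is positive outside a proper subspace, because $\lambda'\mapsto\mathrm{KL}(P_\lambda\|P_{\lambda'})$ is convex and vanishes only at $\lambda$. Put
$$\gamma_0=\tfrac12\min_{\Pi\ne\mathbf I}\int\chi_\Pi\,dG>0 .$$

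Draw $\Pi^\sharp$ uniformly from $H$ and the columns of $B^\sharp$ independently from $G$. By (i), $Y$ is independent of $\Pi^\sharp$, so every estimator succeeds with probability at most $1/|H|$. By the law of large numbers, $P(\gamma(B^\sharp)\ge\gamma_0)\to1$. ∎

### A.4 Proof of Proposition 3.3

Invariance holds exactly when $G$ integrates to zero all the functions
$$\phi_s(b)=\frac{(e^{x_i^Tb}-e^{x_j^Tb})\,e^{s^Tb}}{\prod_k(1+e^{x_k^Tb})},$$
where $s$ ranges over the distinct subset sums of the other rows. Put $v=x_i-x_j$. If some $s-s'$ is a positive multiple of $v$, then $\phi_s-\phi_{s'}>0$ outside $v^\perp$, and no density works.

Otherwise the forms $s^Tb$ are distinct on $v^\perp$. Suppose that $\sum_sa_s\phi_s\le0$ on $\Theta$. The factor $e^{x_i^Tb}-e^{x_j^Tb}$ changes sign across $v^\perp$. So $\sum_sa_se^{s^Tb}$ vanishes on $v^\perp$ near the origin, and every $a_s$ is zero. Lemma A.1 now applies. ∎

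## Appendix B Proof of the Recovery Results: Theorems 3.1, 3.4 and 5.1

Masking preserves all the lower bounds. It also leaves confusability unchanged, since a column is fully observed with positive probability. We prove the upper bounds under the assumptions of Theorem 5.1, which include $q=1$. Throughout, $n$ is large and
$$N=\lfloor qn/12\rfloor,\qquad N'=\lceil N/2\rceil,\qquad\kappa=\min_{|t|\le K}\psi''(t)>0 .$$
Thus $n^{c_0/2}\le N\le n$, and $2p\le N^{a'}$ for a constant $a'\in(0,1/2)$.

### B.1 On the design matrix

**Lemma B.1.** *With probability tending to one, the following hold.*

*(a) $\|X\|_F\le n$.*

*(b) For any $N'$ disjoint ordered pairs $(i,j)$, the $N'\times2p$ matrix with rows $(x_i^T,x_j^T)$ has $\sigma_{\min}\ge n^{-6}$. In particular, so does every submatrix of $X$ with $N'$ rows.*

*(c) If $\tau(\Pi,\Pi')\ge p$, then $\|(\Pi-\Pi')Xb\|\ge n^{-2p-2}\|b\|$ for all $b$.*

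*Proof.* Part (a) is Markov's inequality. For the other parts, note that if a matrix with $r$ columns has $\sigma_{\min}\le t$, then some column is within $\sqrt r\,t$ of the span of the others.

For (b), fix the pairs. The matrix has independent entries. Condition on all columns but one, and call that column $z$. Put $s=N'-2p+1\ge N'/2$, and choose an $s\times N'$ matrix $O$ with orthonormal rows that annihilates the other columns. By the Cauchy–Binet formula, $O$ has a minor of order $s$ and absolute value at least $n^{-s/2}$. Conditioning on the coordinates outside this minor shows that $Oz$ has density at most $(M\sqrt n)^s$. Hence
$$P\big(\|Oz\|\le\sqrt{2p}\,n^{-6}\big)\le\big(2\sqrt{2p}\,Mn^{-11/2}\big)^s\le n^{-5N'/2}.$$
There are at most $2p\,n^{2N'}$ choices of the pairs and the column, so (b) follows.

For (c), the graph with edges $\{\Pi(i),\Pi'(i)\}$ has $n-\tau(\Pi,\Pi')$ components. It therefore contains a forest with $p$ edges. Let $A$ be the signed $p\times n$ incidence matrix of this forest. It suffices to bound $\sigma_{\min}(AX)$ for each of the at most $n^{2p}$ forests.

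Let $w$ be a unit vector. Up to sign, each coordinate of $w$ is a sum of at most $p$ coordinates of $A^Tw$, namely those on one side of the corresponding edge. Thus $\|A^Tw\|_\infty\ge p^{-3/2}$, and $w^TAz$ has density at most $Mp^{3/2}$ for each column $z$ of $X$. Taking $w$ orthogonal to the other columns of $AX$ gives
$$P(\sigma_{\min}(AX)\le t)\le2Mp^3t .$$
At $t=n^{-2p-2}$, the union bound is $2Mp^3/n^2\to0$. ∎

### B.2 Bias correction of growing order

The next lemma combines row deletion, as in Dunagan and Vempala (2004), with Taylor expansion over independent subsamples, as in Koltchinskii and Li (2023). Our subsamples have different nonlinear mean maps, which Step 4 inverts one at a time.

**Lemma B.2.** *Let $Z\in\mathbb R^{N\times r}$ with $r\le2p$ and $\|Z\|\le n$. Suppose that every submatrix with $N'$ rows has $\sigma_{\min}\ge n^{-6}$. Let $f$ be a linear or quadratic form on $\mathbb R^r$ of norm at most one, and let $1\le k\le\sqrt N$. There is a statistic $\hat f:\mathcal A^N\to\mathbb R$ such that, whenever $\|Z\theta\|_\infty\le K$,*
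$$|\hat f|\le n^{C+k},\qquad|\mathbb E_{Z\theta}\hat f-f(\theta)|\le n^{C-ck}\|\theta\|^2 .$$
*If $k\le n^c$, then also $\mathbb E_{Z\theta}\hat f^2\le n^C$. The constants do not depend on $k$.*

*Proof.* Put $\eta=(1-2a')/8$ and $\omega=N^{-1/2-3\eta}$. Note that $r\le N^{1/2-4\eta}$.

**Step 1: small leverages.** Repeatedly delete a row whose leverage in the current matrix exceeds $\omega$. Each deletion multiplies the Gram determinant by at most $e^{-\omega}$. The determinant starts at no more than $n^{2r}$, and it is at least $n^{-12r}$ while $N'$ rows remain. Since $\omega\lfloor N/2\rfloor>14r\log n$, the process stops at a set $S$ of at least $N'$ rows.

Let $\Gamma=Z_S^TZ_S$, $\zeta=\omega^{1/2}\Gamma^{1/2}\theta$ and $w_i=\omega^{-1/2}\Gamma^{-1/2}z_i$ for $i\in S$. Then
$$z_i^T\theta=w_i^T\zeta,\qquad\|w_i\|\le1,\qquad\sum_{i\in S}w_iw_i^T=\omega^{-1}I,\qquad n^{-7}\|\theta\|\le\|\zeta\|\le\|Z\theta\|.$$

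**Step 2: subsamples.** Put each $i\in S$ independently into $S_0$ with probability $1/2$, and into each of $S_1,\dots,S_k$ with probability $1/(2k)$. Let $\Gamma_j=\sum_{i\in S_j}w_iw_i^T$. Its mean is $\mu_jI$, with $\mu_j\ge N^{3\eta}/2$.

We use the matrix Chernoff bound (Tropp, 2012). If independent positive semidefinite $r\times r$ matrices have norm at most one and total mean $\mu I$, their sum has spectrum in $[\mu/2,2\mu]$ except with probability at most $2re^{-\mu/8}$. We can therefore fix a partition for which every $\Gamma_j$ has spectrum in $[\mu_j/2,2\mu_j]$.

**Step 3: pilot estimator.** Let $\hat\zeta$ maximize the likelihood of $y_{S_0}$ over the compact convex set $\{\zeta':|w_i^T\zeta'|\le K\text{ for all }i\in S\}$. Strong concavity gives
$$\|\hat\zeta-\zeta\|\le8\omega\|\xi\|/\kappa,\qquad\xi=\sum_{i\in S_0}w_i\big(y_i-\psi'(w_i^T\zeta)\big).$$
For a unit vector $v$, Hoeffding's inequality gives $P(v^T\xi>t)\le e^{-c\omega t^2}$. A $1/2$-net of the sphere with at most $5^r$ points then yields
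$$P\big(\|\hat\zeta-\zeta\|>N^{-\eta}\big)\le\exp(-cN^{1/2+\eta}).\tag{3}$$

**Step 4: expansion.** Condition on $y_{S_0}$. Write $h=\zeta-\hat\zeta$ and $\hat\lambda_i=w_i^T\hat\zeta$. For $1\le j\le k$, define the conditionally independent vectors
$$R_j=\Gamma_j^{-1}\sum_{i\in S_j}w_i\,\frac{y_i-\psi'(\hat\lambda_i)}{\psi''(\hat\lambda_i)} .$$
They satisfy $\|R_j\|\le C\sqrt N$. Since $\psi$ is holomorphic near $[-K,K]$, there is a constant $C_\psi\geq1$ such that, for complex $|t|<1/C_\psi$,
$$\frac{\psi'(\hat\lambda_i+t)-\psi'(\hat\lambda_i)}{\psi''(\hat\lambda_i)}=t+\sum_{s\ge1}a_{is}t^{s+1},\qquad|a_{is}|\le C_\psi^s .$$
Put $\rho=1/(9C_\psi)$. For $\|h\|\le\rho$, the mean of $R_j$ is $F_j(h)=(I+V_j(h))h$, where
$$V_j(h)=\sum_{s\ge1}\Gamma_j^{-1}\sum_{i\in S_j}a_{is}(w_i^Th)^sw_iw_i^T .$$

We represent each power series as $\sum_sA_s(h,\dots,h)$, with multilinear maps $A_s$ that need not be symmetric. Give the representation the norm $\|\cdot\|_\rho=\sum_s\rho^s\|A_s\|$, using complex Euclidean spaces. This norm is submultiplicative.

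The term of degree $s$ in $V_j$ has norm at most $\|\Gamma_j^{-1}\|\|\Gamma_j\|C_\psi^s\le4C_\psi^s$. Hence $\|V_j\|_\rho\le1/2$, and the Neumann series gives $\|(I+V_j)^{-1}\|_\rho\le2$.

Let $f_0(h)$ be $f(\theta)$ written as a polynomial in $h$. Then $\|f_0\|_\rho\le n^C$. We define recursively a series $f_j$ with values in $j$-linear forms. If $f_{j-1}(h)=\sum_sA_s(h,\dots,h)$, put
$$f_j(h)[v,\cdot\,]=\sum_{s\ge1}A_s\big((I+V_j(h))^{-1}v,h,\dots,h\big).$$
This gives
$$f_{j-1}(h)=f_{j-1}(0)+f_j(h)[F_j(h),\cdot\,],\qquad\|f_j\|_\rho\le(2/\rho)\|f_{j-1}\|_\rho .$$
Iterating,
$$f_0(h)=\sum_{j=0}^{k-1}f_j(0)[F_j(h),\dots,F_1(h)]+f_k(h)[F_k(h),\dots,F_1(h)].\tag{4}$$

Define the statistic
$$T=\sum_{j=0}^{k-1}f_j(0)[R_j,\dots,R_1].$$
It satisfies $|T|\le kn^C(C\sqrt N)^k\le n^{C+k}$. By independence and multilinearity, its conditional mean is the sum over $j<k$ in (4). For $\|h\|\le2N^{-\eta}$ we have $\|F_j(h)\|\le3N^{-\eta}$, so the conditional bias is at most
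$$n^C(6N^{-\eta}/\rho)^k\le n^{C-ck}.\tag{5}$$
Since $k\log n=o(N^{1/2+\eta})$, the event in (3) contributes at most $n^{-k}$ to the bias. Therefore $e(\theta)=\mathbb E_{Z\theta}T-f(\theta)$ satisfies $|e(\theta)|\le n^{C-ck}$ whenever $\|Z\theta\|_\infty\le K$.

If $k\le N^\eta$ and $\|h\|\le N^{-\eta}$, then conditionally
$$\mathbb E\|R_j\|^2\le\|F_j(h)\|^2+C\operatorname{tr}\Gamma_j^{-1}\le3N^{-2\eta}+Crk\omega\le4N^{-2\eta}.$$
The conditional $L^2$ norm of $T$ is thus at most $\|f_0\|_\rho\sum_j(4N^{-\eta}/\rho)^j\le n^C$. Together with (3), this gives $\mathbb E_{Z\theta}T^2\le n^C$.

**Step 5: behavior at the origin.** The function $e$ is holomorphic on a neighborhood of the complex ball $\|\theta\|\le n^{-3}$. On this ball $\|\zeta\|\le n^{-2}$ and $\|Z\theta\|_1\le n^{-3/2}$. So the holomorphic extension of the probability of any outcome of any subsample has modulus at most twice its value at $\theta=0$.

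For pilot outcomes with $\|\hat\zeta\|\le N^{-\eta}$, the bound (5) applies, since it holds for complex $h$. The remaining outcomes are controlled by (3) at $\theta=0$. Hence $|e|\le\epsilon:=n^{C-ck}$ both on this ball and on the real parameter set.

Cauchy's estimate gives $\|\nabla e(0)\|\le n^3\epsilon$. Using the Schwarz lemma inside the ball and the triangle inequality outside it, we obtain on the parameter set
$$|e(\theta)-e(0)-\nabla e(0)^T\theta|\le3n^6\epsilon\|\theta\|^2 .$$
Choose $v\in\mathbb R^N$ with $Z^Tv=\nabla e(0)$ and $\|v\|\le n^9\epsilon$, and put
$$\hat f=T-e(0)-\frac{v^T(y-\psi'(0)\mathbf 1)}{\psi''(0)} .$$
The last fraction has mean $\nabla e(0)^T\theta+O(\|v\|\|Z\theta\|^2)$, which proves the bias bound. The two correction terms are bounded by $n^C$, so the other bounds persist. ∎

### B.3 Tests between permutations

From now on, $X$ satisfies Lemma B.1. Expectations include the mask.

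**Lemma B.3.** *There is a constant $k_0$ such that, for $k_0\le k\le\sqrt N$, there are statistics $T_{\Pi,\Pi'}=-T_{\Pi',\Pi}$ of one observed column with $|T_{\Pi,\Pi'}|\le n^{C+k}$ and*
$$\mathbb E_{\Pi Xb}T_{\Pi,\Pi'}\ge\|(\Pi-\Pi')Xb\|^2-n^{C-ck}\|Xb\|^2\qquad(b\in\Theta).\tag{6}$$
*If $k\le n^c$, then also $\mathbb E_{\Pi Xb}T_{\Pi,\Pi'}^2\le n^C$.*

*Proof.* Given a set $J$ of $\lfloor n/6\rfloor$ rows, at least $N$ of them are observed with probability at least $1/2$. On that event, apply Lemma B.2 to the first $N$ observed rows and divide by the probability of the event. Otherwise output zero. The resulting *estimator from $J$* satisfies the bounds of Lemma B.2.

Set $T_{\Pi,\Pi}=0$. For each unordered pair of distinct permutations we construct one statistic and check (6) in both directions. Let $D=\{i:\Pi(i)\ne\Pi'(i)\}$.

*Situation 1: $|D|\ge n/2$.* A cycle of length $s\ge2$ contains $\lfloor s/2\rfloor\ge s/3$ disjoint edges. So there is $J\subset D$ of size $\lfloor n/6\rfloor$ with $\Pi(J)\cap\Pi'(J)=\emptyset$. Use the rows $z_i^T=(x_{\Pi(i)}^T,x_{\Pi'(i)}^T)$, $i\in J$. They meet the hypotheses of Lemma B.2 by Lemma B.1(a,b).

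The two labelings correspond to $\theta=(b,0)$ and $\theta=(0,b)$. Estimate $f(\theta_1,\theta_2)=\|\theta_1\|^2-\|\theta_2\|^2$ from $J$. For $k\ge k_0$, the mean is at least $\|b\|^2/2$ under $\Pi$ and at most $-\|b\|^2/2$ under $\Pi'$. Since $\|(\Pi-\Pi')Xb\|\le2n\|b\|$, multiplying by $8n^2$ gives (6) in both directions.

*Situation 2: $|D|<n/2$.* Choose $J$ disjoint from $D$, so that the two models agree on $J$. Estimate each coordinate of $b$ from $J$, and call the result $\hat b$. With $E$ denoting the mask of the column, put
$$T_{\Pi,\Pi'}=\frac2{\kappa q}\,(E\circ y)^T(\Pi-\Pi')X\,\hat b .$$
The factor in front of $\hat b$ involves only rows in $D$, so it is independent of $\hat b$. Write $\lambda=\Pi Xb$ and $\lambda'=\Pi'Xb$. Lemma B.2 and the bound $\|b\|\le n^6\|Xb\|$ give
$$\mathbb E_\lambda T_{\Pi,\Pi'}\ge\frac2\kappa\psi'(\lambda)^T(\lambda-\lambda')-n^{C-ck}\|Xb\|^2 .$$
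Since $\lambda'$ is a rearrangement of $\lambda$,
$$\psi'(\lambda)^T(\lambda-\lambda')=\sum_i\big\{\psi(\lambda_i')-\psi(\lambda_i)-\psi'(\lambda_i)(\lambda_i'-\lambda_i)\big\}\ge\frac\kappa2\|\lambda-\lambda'\|^2 .$$
This proves (6), and the other direction is symmetric.

In both situations, the bounds on size and second moment follow from Lemma B.2. ∎

### B.4 Proof of Theorem 3.1

Take $k=\lceil C_1p\rceil$ for a large constant $C_1$. This is at most $\sqrt N$. By (6) and Lemma B.1(a,c), whenever $\tau(\Pi,\Pi')\ge p$,
$$\mathbb E_{\Pi Xb}T_{\Pi,\Pi'}\ge n^{-4p-7}\|Xb\|^2\qquad(b\in\Theta).\tag{7}$$
If $P_{\Pi,G}=P_{\Pi',G'}$, then (7) and antisymmetry give
$$\int\|Xb\|^2dG\le-\int\|Xb\|^2dG' .$$
So $G$ and $G'$ are both the point mass at zero.

If $\tau(\Pi,\Pi')\le p-1$, apply Theorem 3.2(i) with the cycles of $\Pi^{-1}\Pi'$ as blocks. ∎

### B.5 Proof of Theorem 3.4

We combine the tests as in Birgé (2006). Let $\hat\Pi$ minimize
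$$\operatorname{rad}(\Pi)=\max\Big\{\tau(\Pi,\Pi'):\ \sum_{l=1}^mT_{\Pi,\Pi'}(\text{column }l)\le0\Big\}.$$
By antisymmetry,
$$\tau(\hat\Pi,\Pi^\sharp)\le\max\{\operatorname{rad}(\hat\Pi),\operatorname{rad}(\Pi^\sharp)\}=\operatorname{rad}(\Pi^\sharp).$$

**Part (i).** Use $k=\lceil C_1p\rceil$, and let $\tau(\Pi^\sharp,\Pi')\ge p$. By (7) and Hoeffding's inequality, the sum of $T_{\Pi^\sharp,\Pi'}$ is nonpositive with probability at most
$$\exp\Big(-\frac{n^{-8p-14}\|XB^\sharp\|_F^4}{2mn^{2C+2k}}\Big).$$
This is at most $e^{-n}/n!$ if the constant in the theorem is large enough. A union bound gives $\operatorname{rad}(\Pi^\sharp)\le p-1$ with the stated probability.

**Part (ii).** Choose $k=O(1+\log(1/\delta))$ so that the error term in (6) is at most $\delta^2/2$ on $\Theta$. If the constant $c$ in the theorem is small enough, Lemma B.3 bounds the second moments by $n^{C_2}$ for a constant $C_2$.

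Clip each statistic at $\pm n^{C_2}\delta^{-2}$. This preserves antisymmetry and changes each mean by at most $\delta^2$. For $\Pi'\ne\Pi^\sharp$ we have $\|(\Pi^\sharp-\Pi')XB^\sharp\|_F^2\ge2m\delta^2$, so the clipped sum has mean at least $m\delta^2/2$. By Bernstein's inequality, it is nonpositive with probability at most $\exp(-m\delta^4/(11n^{C_2}))$. A union bound gives $\operatorname{rad}(\Pi^\sharp)=0$ with the stated probability.

**Part (iii).** Let $v=(x_1-x_2)/\|x_1-x_2\|^2$. Choose $b_0\perp v$ of norm $K/(2n)$, depending only on $x_1,x_2$. By F1, with probability tending to one, $\|v\|\le n$ and
$$|(x_i-x_j)^Tb_0|\ge n^{-3}\|b_0\|\ge n^{-5}\quad\text{for all pairs }\{i,j\}\ne\{1,2\}.$$
Indeed, each such pair includes a row independent of $x_1,x_2$, so it fails with probability at most $2M\sqrt p\,n^{-3}$.

Take $C\ge32$. The hypothesis then forces $\delta\le n^{-8}$. Draw the columns of $B^\sharp$ independently and uniformly from $\{b_0\pm\delta v\}$. Since $\|Xv\|\le n^2$, they lie in $\Theta$ and $\delta(B^\sharp)=\delta$.

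The identity and the swap of rows 1 and 2 both fix $\lambda=Xb_0$. Under either permutation, the likelihood ratio of one column with respect to $P_\lambda$ is the average over signs of
$$\exp\big\{\pm\delta(\Pi Xv)^T(y-\psi'(\lambda))+O(n^4\delta^2)\big\}.$$
This average is $1+O(n^5\delta^2)$, uniformly in $y$. The squared Hellinger distance between the two laws of $Y$ is therefore $O(mn^{10}\delta^4)=o(1)$. Every estimator has average error probability at least $1/2-o(1)$. ∎

## Appendix C Proof of the Result on Maximum Likelihood: Theorem 3.5

Take $\Pi^\sharp=\mathbf I$. Constants in this appendix may depend on $p$.

### C.1 Reduction to the expected criterion

Let $\Psi(b)=\sum_i\psi(x_i^Tb)$, with convex conjugate $\Psi^*$. A column $y$ contributes $\Psi^*(S_\Pi)\in[-n\log2,0]$ to (1), where $S_\Pi=\sum_iy_ix_{\Pi(i)}$. Put $\mathcal L(\Pi)=\mathbb E\Psi^*(S_\Pi)$.

For $m\ge n^8$, Hoeffding's inequality shows that (1), divided by $m$, is within $n^{-9/4}$ of $\mathcal L(\Pi)$ for all $\Pi$, except with probability at most $2\,n!\exp(-2n^{3/2})\le e^{-n}$. It thus suffices to show that, whenever $d(\Pi,\mathbf I)\le\varepsilon n$, some swap increases $\mathcal L(\Pi)$ by at least $c/n^2$.

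### C.2 Effect of one swap

Suppose that $\Pi$ fixes $i$ and $j$, and let $\Pi'$ swap them. Write $\mu_i=\mathbb Ey_i$ and $R=S_\Pi-y_ix_i-y_jx_j$. The vector $R$ is independent of $(y_i,y_j)$, and the swap matters only when $y_i\ne y_j$. Hence
$$\mathcal L(\Pi)-\mathcal L(\Pi')=(\mu_i-\mu_j)D_{ij},\qquad D_{ij}=\mathbb E\big[\Psi^*(R+x_i)-\Psi^*(R+x_j)\big].\tag{8}$$

By the law of large numbers and symmetry, $n^{-1}\nabla^2\Psi(e_1)$ converges in probability to a positive diagonal matrix $J=\operatorname{diag}(J_1,J_2,\dots,J_2)$. The third derivatives of $\Psi/n$ are bounded. Put $s_0=\nabla\Psi(e_1)=\mathbb ES_{\mathbf I}$. By the inverse function theorem, for $\|s-s_0\|\le cn$,
$$\|\nabla\Psi^*(s)\|\le2,\qquad n\nabla^2\Psi^*(s)=J^{-1}+O(\|s-s_0\|/n)+o(1).$$

For fixed $\varepsilon$, the event $\mathcal E=\{\|S_{\mathbf I}-s_0\|\le\varepsilon n\}$ fails with exponentially small probability. On $\mathcal E$ we have $\|S_\Pi-s_0\|\le C\varepsilon n$. Taylor expansion at $S_\Pi$ shows that the difference inside the expectation in (8) equals
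$$(x_i-x_j)^T\Big\{\nabla\Psi^*(S_\Pi)+\frac1nJ^{-1}\big[(\tfrac12-y_i)x_i+(\tfrac12-y_j)x_j\big]\Big\}+O(\varepsilon/n).$$
Outside $\mathcal E$, the difference is bounded by $n$.

Let $\tilde b=\mathbb E[\nabla\Psi^*(S_\Pi)\mathbf 1_{\mathcal E}]$. It has norm at most 2 and does not depend on $(i,j)$. Write $x_i=(t_i,w_i)$ with $t_i\in\mathbb R$. For pairs with $t_i-t_j=O(1/n)$ and large $n$, we obtain
$$nD_{ij}=n(x_i-x_j)^T\tilde b-\frac{\mu_i-1/2}{J_2}\big(\|w_i\|^2-\|w_j\|^2\big)+O(\varepsilon).\tag{9}$$
The error is uniform in $\Pi$ and in the pair, and its implied constant does not depend on $\varepsilon$.

### C.3 Existence of an improving swap

Put $\beta=(\psi'(1/2)-1/2)/(4J_2)>0$ and $\alpha=\beta/12$. We claim that, with probability tending to one, for every $v\in\mathbb R^{p-1}$ there are at least $c_1n$ disjoint pairs satisfying
$$t_j\ge\tfrac12,\qquad\frac\alpha n\le t_i-t_j\le\frac{3\alpha}n,\qquad\|w_i\|^2-\|w_j\|^2\ge\tfrac14,\qquad v^T(w_i-w_j)\le0 .\tag{10}$$
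Here $c_1>0$ does not depend on $\varepsilon$.

To see this, take $\lfloor n/(6\alpha)\rfloor$ disjoint intervals of length $3\alpha/n$ in $[1/2,1]$. Count those whose two outer thirds each contain some $t_i$. This count has mean at least $cn$, and it concentrates by the bounded differences inequality. Select one pair from the outer thirds of each such interval, using only the $t_i$.

The selected $(w_i,w_j)$ are i.i.d. For each $v$, symmetry under $(w_i,w_j)\mapsto(-w_i,-w_j)$ shows that the last two conditions in (10) hold with probability at least $\frac12P(\|w_1\|^2-\|w_2\|^2\ge1/4)>0$. The uniform law of large numbers for half-spaces proves the claim.

Take $\varepsilon<c_1$, and let $v$ consist of the last $p-1$ coordinates of $\tilde b$. Some pair in (10) has both indices fixed by $\Pi$. For this pair, (9) gives
$$nD_{ij}\le6\alpha-\beta+O(\varepsilon)\le-\beta/4$$
if $\varepsilon$ is small enough. Since $\mu_i-\mu_j\ge c/n$, equation (8) gives $\mathcal L(\Pi')\ge\mathcal L(\Pi)+c/n^2$. ∎

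## Appendix D Proof of the Result for Infinite Support: Proposition 4.1

We first show that the functions $\lambda\mapsto\mathbb E_\lambda g$, with $g$ bounded, are dense in $C[-K,K]$. Suppose that a finite signed measure $\sigma$ annihilates them. By Fubini's theorem and continuity,
$$\int e^{y\lambda-\psi(\lambda)}d\sigma(\lambda)=0\qquad(y\in\mathcal A).$$
If $\mathcal A$ has a finite accumulation point, this entire function of $y$ vanishes identically. In either case it vanishes on a progression $y_0+jh$, $j\ge0$, with $h\ne0$. Polynomials in $e^{h\lambda}$ are dense in $C[-K,K]$, so $\sigma=0$.

Given $\epsilon>0$, choose bounded $g_1,g_2$ whose means are within $\epsilon$ of $\lambda$ and $\lambda^2$ on $[-K,K]$. Define
$$\hat\Sigma_{ij}=\frac1m\sum_lg_1(Y[i,l])g_1(Y[j,l])\quad(i\ne j),\qquad\hat\Sigma_{ii}=\frac1m\sum_lg_2(Y[i,l]).$$
Let $\lambda_l=\Pi^\sharp Xb_l^\sharp$ and $\Sigma=m^{-1}\sum_l\lambda_l\lambda_l^T$. By Hoeffding's inequality, all entries of $\hat\Sigma-\Sigma$ are $O(\epsilon)$ with probability tending to one, uniformly in the parameters.

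Let $Q_\Pi$ project onto the orthogonal complement of the column space of $\Pi X$. Then $\operatorname{tr}(Q_{\Pi^\sharp}\Sigma)=0$. For $\Pi\ne\Pi^\sharp$, using the natural parameters $\lambda_l-Q_\Pi\lambda_l$ in the definition of $\Delta(\Pi)$ gives
$$\gamma_0\le\frac12\max_{|t|\le K\sqrt n}\psi''(t)\cdot\operatorname{tr}(Q_\Pi\Sigma).$$
For $\epsilon$ small enough in terms of $n$ and $\gamma_0$, the minimizer of $\operatorname{tr}(Q_\Pi\hat\Sigma)$ is therefore $\Pi^\sharp$ with probability tending to one. ∎
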